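# VC-Density Based de Finetti Bounds for Relational Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fragment of a relational structure (e.g. a piece of a social network) is usually obtained by drawing $k$ of its $N$ elements without replacement. Graphons and other exchangeable models draw elements independently, so that an individual may be repeated. The two kinds of sample agree up to the birthday bound $k^2/N$ in total variation, and we ask when they agree beyond it. Suppose that any $m$ elements split the domain into $O(m^d)$ types, where $1\le d\le 2$. Our main result is that the worst-case distance then has order exactly $\min\{1,k^{(2+3d)/(2+d)}/N\}$ for binary predicates, and that the upper bound holds in every arity up to a logarithmic factor. For planar graphs and graphs of bounded twin-width, this extends the finite de Finetti theorem from $k=o(N^{1/2})$ to $k=o(N^{3/5})$. For hereditary graph classes closed under copying vertices, we show that the exponent $1/2$ can be improved if and only if the VC-density is less than 2.

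## 1 Introduction

Relational data is often collected by choosing some individuals from a large population and recording all relationships among them. No individual is chosen twice, so the choices are dependent. Most statistical models of such data assume independent choices, which amounts to allowing several copies of one person in the same network. If $k$ of $N$ individuals are chosen and $k\ll\sqrt N$, copies are unlikely and the difference is harmless. When there are only attributes and no relationships, much more is true: the difference is harmless for all $k\ll N$ [4, 14], because a copy looks like another person with the same attributes.

The problem studied in this paper is what replaces this fact when relationships are present. A copy now has the same relationships as its original with everybody else in the sample, which may give it away. To our knowledge, the general bounds available for networks and arrays all stop at $k\approx\sqrt N$ [9, 11, 12, 15]. We show that one can go further when the VC-density of the structure is below 2, and we determine how much further sampling with replacement can go.

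Our starting point is the idea behind the generalization bounds of Kuželka, Wang and Schockaert [10], which goes back to [9]. An independent sample can be produced from a sample without replacement by first drawing a pattern of repetitions and then filling it through a random injection. We use this coupling to prove our main lower bound. For the upper bound we run it backwards, within groups of similar individuals, to remove repetitions without changing the observed fragment.

## 2 Preliminaries

We fix a language with finitely many predicates, of arities between $1$ and $r$. We write $[k]=\{1,\dots,k\}$, and $d_{TV}$ for the total variation distance between the laws of two random objects.

### 2.1 Relational Sampling Setting

#### 2.1.1 Examples and fragments

As in [10], an *example* is a pair $\aleph=(\mathcal A,\mathcal C)$, where $\mathcal C$ is a domain and $\mathcal A$ is the set of true ground atoms over it. The population is a finite example $\aleph$ with $|\mathcal C|=N$. A graph is an example with one symmetric, irreflexive binary predicate.

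For $x\in\mathcal C^k$, the *fragment* $\aleph\langle x\rangle$ is the example on $[k]$ in which $R(i_1,\dots,i_a)$ is true iff $R(x_{i_1},\dots,x_{i_a})\in\mathcal A$. Thus a fragment records relationships but not names. Throughout, $X^*$ denotes a uniformly random $k$-tuple of distinct elements of $\mathcal C$. Sampling without replacement produces $\aleph\langle X^*\rangle$.

#### 2.1.2 Sampling with replacement

To sample with replacement, we must decide the atoms that involve two copies of the same individual. We allow any rule that is symmetric and consistent across sample sizes.

**Definition 1 (Replacement scheme).** A *replacement scheme* for $\aleph$ consists of a random example $\Psi$ on $\mathbb N$ and i.i.d. uniform elements $X_1,X_2,\dots$ of $\mathcal C$ such that:

1. the joint law of $\Psi$ and $(X_i)$ is invariant under finite permutations of $\mathbb N$;
2. if $i\mapsto X_i$ is injective on $\{i_1,\dots,i_a\}$, then $R(i_1,\dots,i_a)$ is true in $\Psi$ iff $R(X_{i_1},\dots,X_{i_a})\in\mathcal A$.

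**Example 1.** Suppose that *alice* and *bob* are friends, and that the first three draws are *alice*, *alice*, *bob*. Every scheme makes positions 1 and 2 friends with position 3. Whether positions 1 and 2 are friends is up to the scheme, which may use randomness.

Let $\Psi_k$ be the restriction of $\Psi$ to $[k]$. A random example is *exchangeable* if its law is invariant under finite permutations of its domain.

**Definition 2.** The *replacement distance* $\Delta_k(\aleph)$ is the infimum of $d_{TV}(\aleph\langle X^*\rangle,\Psi_k)$ over all replacement schemes. The *de Finetti distance* $\Gamma_k(\aleph)$ is the infimum of the same quantity over all exchangeable random examples $\Psi$ on $\mathbb N$.

Both distances are non-decreasing in $k$. The *birthday bound* states that
$$\Gamma_k(\aleph)\le\Delta_k(\aleph)\le\binom k2\Big/N .$$

### 2.2 VC-Density

**Definition 3 (Types).** Elements $x,x'$ have the same *type* over $y\in\mathcal C^m$ if $\aleph\langle x,y_1,\dots,y_m\rangle=\aleph\langle x',y_1,\dots,y_m\rangle$. We let $\pi_\aleph(m)$ be the largest number of types over an $m$-tuple. We call $\aleph$ *$(C,d)$-bounded* if $\pi_\aleph(m)\le Cm^d$ for all $m\ge1$. The *VC-density* of a class of examples is the infimum of those $d$ for which all its members are $(C,d)$-bounded with a common $C$.

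For a graph, $\pi_\aleph$ is the shatter function of the family of neighbourhoods.

**Example 2.** With unary predicates only, $\pi_\aleph$ is bounded. For unit interval graphs it grows at most linearly, and for interval graphs it can grow quadratically. Linear growth also holds in every class of bounded twin-width [2], which includes planar graphs and cographs.

## 3 Motivation

Exchangeable examples on $\mathbb N$ correspond to the projective models of relational learning [8], and they include all graphon models of networks. The quantity $\Gamma_k(\aleph)$ is therefore the smallest error with which a projective model can reproduce, simultaneously, the probabilities of all formulas on size-$k$ fragments of $\aleph$.

A related issue arises in relational marginal problems [9]. Formula probabilities measured on a domain of size $N$ need not be realizable on a larger domain. In [9] they are made realizable by copying individuals, which changes them by $O(k^2/N)$. The quantity $\Delta_k(\aleph)$ measures the change that is really needed when the copies are related to each other in the best way.

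## 4 Summary of the Results

For $1\le d\le2$ we put
$$\alpha=\alpha(d)=\frac{2+3d}{2+d}.$$
Thus $\alpha(1)=5/3$ and $\alpha(2)=2$. At $d=0$ the formula gives the exponent 1 of the classical unary case. The first theorem improves on the birthday bound for every $d<2$.

**Theorem 1.** *Let $1\le d\le 2$ and $C\ge1$. There is a constant $c$, depending only on $C$, $d$ and the language, such that for every $(C,d)$-bounded example $\aleph$ and all $3\le k\le N$,*
$$\Delta_k(\aleph)\le c\,\frac{k^{\alpha}}{N}\quad\text{if } r\le2,\qquad\qquad \Delta_k(\aleph)\le c\,\frac{k^{\alpha}(\ln k)^{d/(2+d)}}{N}\quad\text{for every } r.$$

This gives a finite de Finetti theorem. Let $\Upsilon$ be an exchangeable random example on $[N]$ that is almost surely $(C,d)$-bounded. Its restriction to $[k]$ has the law of $\Upsilon\langle X^*\rangle$, with $X^*$ independent of $\Upsilon$. Mixing the schemes for the possible values of $\Upsilon$ yields an exchangeable example on $\mathbb N$ that approximates this restriction within the same bounds.

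The second theorem shows that the exponent is the right one.

**Theorem 2.** *For every $1\le d\le2$ there are $C,c,k_0>0$ such that, for all $k_0\le k\le N$, some $(C,d)$-bounded example with $N$ elements and two binary predicates satisfies*
$$\Delta_k(\aleph)\ge c\,\min\{1,k^\alpha/N\}.$$
*For $d=1$ one can instead take a single graph, namely a disjoint union of cliques.*

The third theorem concerns arbitrary exchangeable models and applies to each class separately. A graph class is *hereditary* if it is closed under deleting vertices. It is *closed under copying* if, for every $t$, any vertex of a member can be replaced by $t$ copies with the same outside neighbours, forming either a clique or an independent set, so that the result is again a member.

**Theorem 3.** *Let $\mathcal K$ be a hereditary graph class closed under copying. The following are equivalent:*

1. *the VC-density of $\mathcal K$ is less than 2;*
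2. *for some $\beta\in(1/2,1)$, the maximum of $\Gamma_{\lceil N^\beta\rceil}(\aleph)$ over $N$-vertex graphs $\aleph\in\mathcal K$ tends to $0$ as $N\to\infty$.*

For instance, the exponent $1/2$ can be raised to any value below $3/5$ for unit interval graphs, whereas it cannot be raised at all for interval graphs.

## 5 Related Work

For sequences, Freedman [5] showed that the birthday bound has the right order when all values are distinct. Stam [14] and Diaconis and Freedman [4] obtained bounds of order $k/N$ for finite alphabets. For graphs, the birthday bound appears in Lovász and Szegedy [12]. Finite de Finetti theorems of that order were given for arrays by Volfovsky and Airoldi [15] and for networks by Lauritzen, Rinaldo and Sadeghi [11]. We are not aware of earlier work relating these distances to VC-density.

If the rows and columns of a matrix are sampled *separately*, Stam's bound can be applied to the rows with the columns fixed, and then the other way round. This gives $O(k^{1+d/2}/N)$ when both shatter functions are $O(m^d)$. In our setting each individual plays both roles, and Theorem 2 shows that this bound then fails for $1\le d<2$.

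Several of our tools are borrowed. Lemma 1 is the coupling of [9, 10], and Lemma 2 is due to Stam. The first part of Lemma 4 follows the argument behind Haussler's packing lemma [6], which Lovász and Szegedy [13] applied to graphons. That duplicates can hide among natural coincidences is also the idea behind sample amplification for discrete distributions [1].

## 6 Derivation of the Bounds

Section 6.1 recalls the coupling and Stam's bound. In Section 6.2 we turn any partition of the domain into a replacement scheme. In Section 6.3 we find good partitions, which proves Theorem 1. Sections 6.4 and 6.5 prove Theorems 2 and 3.

### 6.1 Inserting Repetitions

We write $\lambda=\binom k2/N$.

**Lemma 1.** *Let $J_1,\dots,J_k$ be i.i.d. uniform on $[N]$ and independent of $X^*$. Put $f(i)=\min\{j:J_j=J_i\}$ and $X_i=X^*_{f(i)}$. Then $X$ is uniform on $\mathcal C^k$. The number $K$ of pairs $i<j$ with $X_i=X_j$ is independent of $X^*$, and $\mathbb E[K]=\lambda$, $\mathbb E[K^2]\le\lambda+\lambda^2$.*

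*Proof.* Let $x\in\mathcal C^k$ have $u$ distinct entries, and write $(N)_u=N(N-1)\cdots(N-u+1)$. The tuple $J$ has the same pattern of equalities as $x$ with probability $(N)_u/N^k$. The tuple $X^*$ agrees with $x$ at the $u$ first occurrences with probability $1/(N)_u$. Hence $P[X=x]=N^{-k}$. Finally, $K$ is the sum of the pairwise independent indicators of the events $J_i=J_j$. ∎

Given a partition of $\mathcal C$ into *cells*, let $\operatorname{cell}(x)$ be the sequence of cells containing the entries of $x$. The next lemma is reproved in the appendix.

**Lemma 2 (Stam [14]).** *If there are $M$ cells, $k\le N/2$ and $X$ is uniform on $\mathcal C^k$, then*
$$d_{TV}(\operatorname{cell}(X^*),\operatorname{cell}(X))\le \frac kN\sqrt{M/2}.$$

The following informal calculation shows where the exponent $5/3$ comes from. It is made rigorous in Section 6.4.

**Example 3.** Let the population consist of $m\ge k$ equal cliques of friends. If copies are not friends, then two copies and a third member of their clique violate transitivity. The expected number of such triples is of order $k^3/(Nm)$. If copies are friends, the number of edges increases by about $k^2/N$, against a standard deviation of about $k/\sqrt m$. For $m=k^{4/3}$, both effects have size $k^{5/3}/N$.

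### 6.2 Removing Repetitions

Fix a partition of $\mathcal C$. A *similar pair* $(X,X')$ consists of a uniform element $X$ and a uniform element $X'$ of the cell of $X$. Note that $X'$ is also uniform on $\mathcal C$. The *separation* $\eta$ of the partition is the probability that $X$ and $X'$ have different types over an independent uniform tuple from $\mathcal C^k$.

**Lemma 3.** *If $\mathcal C$ has a partition with $M$ cells and separation $\eta$, then*
$$\Delta_k(\aleph)\le\frac{2k\sqrt M}{N}+\frac{2k^3}{N^2}+\frac{2^{r-2}k^2\eta}{N}.$$

*Proof.* We may assume $2k\sqrt M\le N$, since otherwise the bound exceeds 1.

*The scheme.* For each $i\in\mathbb N$, independently draw a similar pair $(X_i,X_i')$ and a uniform number $U_i\in[0,1]$. Say that $j$ *displaces* $i$ if $X_j=X_i$ and $U_j<U_i$. For a finite set $I$ and $i\in I$, put
$$Y_i^I=\begin{cases}X_i'&\text{if some } j\in I\text{ displaces } i,\\ X_i&\text{otherwise.}\end{cases}$$
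Declare $R(i_1,\dots,i_a)$ true in $\Psi$ iff $R(Y^I_{i_1},\dots,Y^I_{i_a})\in\mathcal A$, where $I=\{i_1,\dots,i_a\}$. Both conditions of Definition 1 hold. With $Y=Y^{[k]}$ we have
$$\Delta_k(\aleph)\le d_{TV}(X^*,Y)+P[\Psi_k\ne\aleph\langle Y\rangle].\tag{1}$$

*The first term.* The laws of $X^*$ and $Y$ are invariant under permutations of $\mathcal C$ that preserve each cell. Each law is therefore constant on the injective tuples with a given cell sequence. Moreover, $\operatorname{cell}(Y)=\operatorname{cell}(X)$, where $X=(X_1,\dots,X_k)$. Summing over cell sequences $\gamma$ gives
$$\begin{aligned}d_{TV}(X^*,Y)&=\sum_\gamma\big(P[\operatorname{cell}(X^*)=\gamma]-P[\operatorname{cell}(X)=\gamma,\ Y\text{ injective}]\big)^+\\&\le d_{TV}(\operatorname{cell}(X^*),\operatorname{cell}(X))+P[Y\text{ not injective}].\end{aligned}$$

If two entries of $Y$ coincide, at least one of their indices is displaced. So there are $i,j\in[k]$ such that $j$ displaces $i$ and $X_i'\in\{X_l,X_l'\}$ for some $l\in[k]\setminus\{i\}$. A given $j$ displaces a given $i$ with probability $1/(2N)$. Conditionally on this, each of the events $X_i'=X_j$ and $X_i'=X_j'$ has probability $M/N$. For $l\ne i,j$, each of $X'_i=X_l$ and $X'_i=X'_l$ has conditional probability $1/N$. Together with Lemma 2, this yields
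$$d_{TV}(X^*,Y)\le\frac kN\sqrt{M/2}+\frac{k^2(M+k)}{N^2}\le\frac{2k\sqrt M}{N}+\frac{k^3}{N^2}.\tag{2}$$

*The second term.* For distinct $i,j\in[k]$, let $S_{ij}$ be the following event. There are an atom $R(i_1,\dots,i_a)$ with indices in $[k]\setminus\{j\}$, and choices $z_l\in\{X_l,X_l'\}$ for its indices $l\ne i$, such that $R(z_{i_1},\dots,z_{i_a})$ has different truth values for $z_i=X_i$ and $z_i=X_i'$.

Choose $z_l\in\{X_l,X'_l\}$ by a fair coin for every $l\in[k]\setminus\{i,j\}$. The resulting tuple is uniform and independent of $(X_i,X_i')$, so it separates this pair with probability at most $\eta$. On $S_{ij}$, it separates the pair whenever at most $r-1$ specified coins fall correctly. Hence $P[S_{ij}]\le2^{r-1}\eta$. The event $S_{ij}$ does not involve $X_j$, $U_i$ or $U_j$, so
$$P[\text{for some } i,j,\ j\text{ displaces } i\text{ and } S_{ij}\text{ holds}]\le 2^{r-2}k^2\eta/N.\tag{3}$$

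The probability that three of $X_1,\dots,X_k$ coincide is at most $k^3/N^2$. Suppose that neither this event nor the event in (3) occurs. Consider an atom with index set $I\subseteq[k]$, and change its arguments from $Y^I$ to $Y$, one index at a time. An index $i$ needs changing only if it is displaced by some $j\in[k]\setminus I$. The change is then from $X_i$ to $X_i'$, while every other index $l\in I$ carries $X_l$ or $X'_l$. Since $S_{ij}$ fails, the truth value is preserved. Thus $\Psi_k=\aleph\langle Y\rangle$, and the lemma follows from (1)–(3). ∎

### 6.3 From Type Counts to Partitions

We use the following result of Haussler, Littlestone and Warmuth [7]. For a class of $\{0,1\}$-valued functions of VC-dimension at most $V$, there is a deterministic rule with this property: for every function in the class and every distribution, given the values of the function at $m$ i.i.d. points, the rule mispredicts its value at a further independent point with probability at most $2V/(m+1)$.

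**Lemma 4.**

1. *Suppose that $r\le2$, that there are $b$ binary predicates, and that the classes $\{R(x,\cdot):x\in\mathcal C\}$ and $\{R(\cdot,x):x\in\mathcal C\}$ all have VC-dimension at most $V$. For every $m\ge1$ there is a partition with $M\le\pi_\aleph(m)$ and $\eta\le8bVk/m$.*
2. *For every $r$ and every integer $L\ge1$ there is a partition with $M\le\pi_\aleph(Lk)$ and $\eta\le(\ln\pi_\aleph(Lk))/L$.*

*Proof.* For the first part, partition $\mathcal C$ by type over a uniform $F\in\mathcal C^m$. Let $(X,X')$ be a similar pair for this partition, and let $Z$ be an independent uniform element. Each of $X$ and $X'$, taken on its own, is independent of $(F,Z)$.

The functions $R(X,\cdot)$ and $R(X',\cdot)$ agree on $F$, so the rule makes the same prediction for both. If they differ at $Z$, it errs on one of them. This has probability at most $4V/(m+1)$, and the same holds for $R(\cdot,X)$ and $R(\cdot,X')$. Atoms involving only $X$ agree with those involving only $X'$. A union bound over $2b$ classes and $k$ entries gives $\mathbb E_F[\eta]\le8bVk/m$, so some $F$ works.

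For the second part, let $X$ be uniform and let $F_1,\dots,F_L$ be independent uniform $k$-tuples. Put $Z_l=\aleph\langle X,F_l\rangle$. Given the tuples, $(Z_1,\dots,Z_L)$ takes at most $\pi_\aleph(Lk)$ values. By the chain rule for entropy, some $l$ satisfies
$$H(Z_l\mid Z_1,\dots,Z_{l-1},F_1,\dots,F_l)\le(\ln\pi_\aleph(Lk))/L .$$
Fix values of $F_1,\dots,F_{l-1}$ for which this bound still holds, and partition $\mathcal C$ by the value of $(Z_1,\dots,Z_{l-1})$. Given the cell and $F_l$, the types of a similar pair over $F_l$ are two independent draws from the conditional law $p$ of $Z_l$. They differ with probability
$$\sum_zp_z(1-p_z)\le\sum_zp_z\ln(1/p_z).$$
Averaging bounds $\eta$ by the conditional entropy. ∎

*Proof of Theorem 1.* We may assume $k^\alpha\le N$. Since $2\alpha>3$, we then have $k^3/N^2\le k^\alpha/N$.

If $r\le2$, a shattered set of size $V\ge1$ satisfies $2^V\le CV^d$, so $V$ is bounded in terms of $C$ and $d$. Take $m=\lceil k^{4/(2+d)}\rceil$ in Lemma 4(1). Then
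$$k\sqrt M=O(km^{d/2})=O(k^\alpha),\qquad k^2\eta=O(k^3/m)=O(k^\alpha).$$

For general $r$, take $L=\lceil(k^{2-d}\ln^2k)^{1/(2+d)}\rceil$ in Lemma 4(2). Then $k\sqrt M=O(k(Lk)^{d/2})$ and $k^2\eta=O(k^2(\ln k)/L)$. Both are $O(k^\alpha(\ln k)^{d/(2+d)})$. In each case Lemma 3 gives the claim. ∎

### 6.4 Detecting Repetitions

To extend Example 3 to every $d$, we use two overlapping systems of cliques. Their intersections are described by the next lemma, which is proved in the appendix.

**Lemma 5.** *For $1\le d\le2$ there is $C_d$ such that, for every sufficiently large $m$, some bipartite graph with $m$ vertices on each side has the following properties. All degrees lie in $[m^{d-1}/2,\,2m^{d-1}]$, and for every $t\ge1$, any subgraph with at most $t$ vertices on each side has at most $C_dt^d$ edges.*

*Proof of Theorem 2.* It suffices to treat large $k$ with $N\ge16k^\alpha$. Indeed, if $k\le N<16k^\alpha$, we apply that case to $k'=\lfloor(N/16)^{1/\alpha}\rfloor$, which is large when $k_0$ is, and use $\Delta_k\ge\Delta_{k'}$.

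*The example.* Put $s=k^{2-\alpha}$ and $m=\lceil ks\rceil$. Then $1\le s\le k^{1/3}$ and $(ks)^d=k^2/s^2$. Take the graph from Lemma 5, and call its left vertices *rows*, its right vertices *columns* and its $M$ edges *cells*. For large $k$,
$$k\le\frac{k^2}{2s^2}\le M\le\frac{8k^2}{s^2}\le\frac N2,\qquad \frac{k^\alpha}{4N}\le\frac\lambda s\le\frac1{32}.\tag{4}$$

Distribute $N$ elements among the cells as evenly as possible. Each cell receives at least two elements, and between $N/(2M)$ and $2N/M$ of them. Each row and each column then has between $N/(8m)$ and $8N/m$ elements. Let $E_1$ relate distinct elements in the same row, and let $E_2$ relate distinct elements in the same column.

A $t$-tuple meets at most $t$ rows and $t$ columns. The type of an element outside the tuple is determined by which of these rows and columns contain it. Hence $\pi_\aleph(t)\le1+3t+C_dt^d$, as required. For $d=1$ the bipartite graph is a perfect matching, so $E_1=E_2$ and one predicate suffices.

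Fix any replacement scheme. By (4), it is enough to show that $d_{TV}(\aleph\langle X^*\rangle,\Psi_k)$ is at least a constant times $\lambda/s$. Call two positions *linked* if $E_1$ and $E_2$ hold between them in both directions, and put
$$q=P[1\text{ and }2\text{ are linked in }\Psi\mid X_1=X_2].$$

*Case 1: $q\le1/2$.* Let $G_{ij}$ be the event that $X_i=X_j$ and that at least one of $E_1(i,j)$, $E_1(j,i)$ is false in $\Psi$. Exchanging rows and columns if necessary, we have $P[G_{ij}]\ge1/(4N)$.

Any event $G$ determined by $X_1$, $X_2$ and $\Psi_2$ is independent of $X_3$. Indeed, by exchangeability and the law of large numbers,
$$P[G,\ X_3=x]=\mathbb E\Big[\mathbf 1_G\,\frac1n\sum_{l=3}^{n+2}\mathbf 1(X_l=x)\Big]\xrightarrow[n\to\infty]{}\frac{P[G]}N .$$

Let $B^*$ count the triples $(\{i,j\},l)$ of distinct indices in $[k]$ with $X_i=X_j$ and $E_1(X_i,X_l)\in\mathcal A$. Let $B$ count those for which $G_{ij}$ also holds. A triple counted by $B$ violates the transitivity of $E_1$ on distinct positions, which never happens in $\aleph\langle X^*\rangle$. So the distance is at least $P[B>0]$.

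Every element shares its row with at least $N/(16m)$ others. Using the independence just shown,
$$\mathbb E[B]\ge\frac\lambda4\cdot\frac{k-2}{16m}\ge\frac{\lambda}{256s},\qquad \mathbb E[B^*]\le\frac{8\lambda k}m\le\frac{8\lambda}s .$$

Now condition on the values of $X$ at any three indices. There are three triples using only these indices. There are at most $9k$ triples with exactly one other index, and each is counted by $B^*$ with probability at most $8/m$. Each of the at most $k^3$ remaining triples is counted with probability at most $8/(Nm)$. The conditional expectation of $B^*$ is therefore at most
$$3+\frac{72k}m+\frac{8k^3}{Nm}\le76 .$$
It follows that $\mathbb E[B^2]\le\mathbb E[(B^*)^2]\le76\,\mathbb E[B^*]\le608\lambda/s$. By the Cauchy–Schwarz inequality,
$$P[B>0]\ge\frac{\mathbb E[B]^2}{\mathbb E[B^2]}\ge\frac{\lambda}{256^2\cdot608\,s}.$$

*Case 2: $q>1/2$.* Couple $X$ and $X^*$ as in Lemma 1, and draw $\Psi_k$ from its conditional law given $X$. Let $Z$ and $Z^*$ be the numbers of linked pairs in $\Psi_k$ and in $\aleph\langle X^*\rangle$.

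We first bound the variance of $Z^*$. A pair is linked in $\aleph\langle X^*\rangle$ iff its elements share a cell, which has some probability $\theta\le2/M$. Two pairs with one common index are both linked with probability at most $4/M^2$. Two disjoint pairs are both linked with probability at most
$$\theta^2\frac{N(N-1)}{(N-2)(N-3)}\le\theta^2\Big(1+\frac5N\Big).$$
Using (4), we obtain
$$\operatorname{Var}[Z^*]\le\frac{k^2}M+\frac{4k^3}{M^2}+\frac{5k^4}{M^2N}\le\frac{10k^2}M\le20s^2 .$$

Let $K'\le K$ count the linked pairs of $\Psi_k$ with $X_i=X_j$, so that $\mathbb E[K']=q\lambda$. Let $D$ count the linked pairs of $\aleph\langle X^*\rangle$ that contain an index $i$ with $f(i)\ne i$. All other linked pairs of $\aleph\langle X^*\rangle$ remain linked in $\Psi_k$, so
$$Z\ge Z^*+K'-D .$$
There are at most $K$ indices with $f(i)\ne i$, and $f$ is independent of $X^*$. Hence, for large $k$,
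$$\mathbb E[D]\le2\lambda k/M\le4\lambda k^{-1/3}\le\lambda/8 .$$

Put $w=16s$, and let $\varphi(z)$ be $z-\mathbb E[Z^*]$ truncated to $[-2w,2w]$. This function is non-decreasing and 1-Lipschitz. The difference $\varphi(Z^*+K')-\varphi(Z^*)$ is non-negative, and it equals $K'$ when $|Z^*-\mathbb E[Z^*]|\le w$ and $K\le w$. Since $K$ is independent of $Z^*$, Chebyshev's inequality and Lemma 1 give
$$\begin{aligned}\mathbb E[\varphi(Z)]-\mathbb E[\varphi(Z^*)]&\ge\mathbb E[K']-\lambda\,P\big[|Z^*-\mathbb E[Z^*]|>w\big]-\frac{\mathbb E[K^2]}w-\mathbb E[D]\\&\ge\lambda\Big(\frac12-\frac{20}{256}-\frac{1+\lambda}{16s}-\frac18\Big)\ge\frac\lambda8 .\end{aligned}$$
The range of $\varphi$ has length $64s$, so the distance is at least $\lambda/(512s)$. ∎

### 6.5 From Replacement Schemes to Arbitrary Models

An arbitrary exchangeable model need not copy anybody. We show that when there are many types, such a model must either produce repetitions or produce types that do not occur in the population.

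*Proof of Theorem 3.* If (1) holds, the members of $\mathcal K$ are $(C,d)$-bounded for some $C$ and some $1\le d<2$. Theorem 1 then gives (2) for every $\beta\in(1/2,1/\alpha)$.

Suppose that (1) fails. Fix $\beta\in(1/2,1)$ and choose $d\in(1/\beta,2)$. For infinitely many $m$, some member of $\mathcal K$ has a set $A$ of $m$ vertices on which at least $3m^d$ distinct neighbourhoods occur. All limits below are taken along these $m$.

Put $t=\lceil m^{d-1}\rceil$. Choose a set $B$ of $mt$ vertices outside $A$ with distinct neighbourhoods in $A$. Delete all vertices outside $A\cup B$, and replace each vertex of $A$ by a group of $t$ copies. This gives $\aleph\in\mathcal K$ with $N=2mt$. Put
$$k=\lceil N^\beta\rceil,\qquad \ell=\lceil4m\ln m\rceil,\qquad n=k-\ell .$$
Since $\beta d>1$ and $\beta>1/2$, we have $\ell\ln N=o(n)$ and $n^2/N\to\infty$.

For a graph on $[k]$ and $i>\ell$, let $\tau_i\in\{0,1\}^\ell$ record the adjacencies of $i$ to the first $\ell$ positions. For $y\in\mathcal C^\ell$, let $S(y)$ be the set of adjacency vectors to $y$ that occur in $\aleph$. Note that $|S(y)|\le N$. Let $\mathcal E$ be the event that:

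- (a) $\tau_{\ell+1},\dots,\tau_k$ all lie in $S(y)$ for a single $y$;
- (b) at least $n/4$ values occur exactly once among them;
- (c) no value occurs exactly twice.

*Sampling without replacement.* Condition (a) always holds. A block of $\ell$ positions misses one of the $m$ groups with probability at most $m(1-1/(2m))^\ell\le1/m$. So, with probability $1-o(1)$, the first $\ell$ positions meet every group and the later positions meet every group at least three times. By Chebyshev's inequality, with probability $1-o(1)$ at least $n/3$ of the later positions lie in $B$.

On these events, the later vertices from one group share a value, which occurs at least three times. The vertices from $B$ have distinct values, and at most $m$ of these are values of groups. Hence (b) and (c) hold for large $m$, and $P[\mathcal E]\to1$.

*Exchangeable models.* For an exchangeable example on $\mathbb N$, the sequence $(\tau_i)_{i>\ell}$ is a mixture of i.i.d. sequences, by de Finetti's theorem [3]. It suffices to show that $P[\mathcal E]\to0$ uniformly over their common law $\mu$.

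Call a value $a$ *light* if $\mu_a\le8/n$. Fewer than $n/8$ values are not light. So (a) and (b) imply that at least $n/8$ positions take light values in one set $S(y)$.

Suppose first that the light values in every $S(y)$ have total mass less than $1/16$. Hoeffding's inequality and a union bound over $y$ give $P[\mathcal E]\le N^\ell e^{-n/128}\to0$.

Otherwise, the Cauchy–Schwarz inequality gives $\sum_{a\text{ light}}\mu_a^2\ge1/(256N)$. Let $T$ count the light values that occur exactly twice. A given value does so with probability $p_a=\binom n2\mu_a^2(1-\mu_a)^{n-2}$, so
$$\mathbb E[T]\ge\binom n2\frac{(1-8/n)^{n}}{256N}\to\infty .$$
Two distinct light values both occur exactly twice with probability
$$\binom n2\binom{n-2}2\mu_a^2\mu_b^2(1-\mu_a-\mu_b)^{n-4}\le p_ap_b\,(1-8/n)^{-4}.$$
By Chebyshev's inequality,
$$P[\mathcal E]\le P[T=0]\le\frac1{\mathbb E[T]}+(1-8/n)^{-4}-1\to0 .$$

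Thus $\Gamma_k(\aleph)\to1$ along our sequence. As $\beta$ was arbitrary, (2) fails. ∎

## 7 Concluding Remarks

We have determined the worst-case distance between sampling a relational structure with and without replacement, in terms of the growth of its number of types. For hereditary graph classes closed under copying, we have also identified exactly when the finite de Finetti theorem extends polynomially beyond the birthday range.

Three questions remain. First, Theorem 2 concerns replacement schemes, and for $d<2$ we have not determined the exact exponent of $\Gamma_k$. A model that also changes relationships between different individuals might do better than any replacement scheme. Second, for $1<d<2$ our lower bound uses two predicates, and the exponent for a single graph relation may be smaller. Third, we do not know whether the logarithm in Theorem 1 is needed when $r\ge3$.

## References

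1. B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.
2. É. Bonnet, E. J. Kim, A. Reinald, S. Thomassé, R. Watrigant. Twin-width and polynomial kernels. *Algorithmica* 84, 2022.
3. B. de Finetti. La prévision: ses lois logiques, ses sources subjectives. *Ann. Inst. H. Poincaré* 7, 1937.
4. P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.
5. D. Freedman. A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* 72, 1977.
6. D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
7. D. Haussler, N. Littlestone, M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115, 1994.
8. M. Jaeger, O. Schulte. A complete characterization of projectivity for statistical relational models. *IJCAI*, 2020.
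9. O. Kuželka, Y. Wang, J. Davis, S. Schockaert. Relational marginal problems: theory and estimation. *AAAI*, 2018.
10. O. Kuželka, Y. Wang, S. Schockaert. VC-dimension based generalization bounds for relational learning. *ECML PKDD*, 2018.
11. S. Lauritzen, A. Rinaldo, K. Sadeghi. On exchangeability in network models. *J. Algebr. Stat.* 10, 2019.
12. L. Lovász, B. Szegedy. Limits of dense graph sequences. *J. Combin. Theory Ser. B* 96, 2006.
13. L. Lovász, B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 2010.
14. A. J. Stam. Distance between sampling with and without replacement. *Statist. Neerlandica* 32, 1978.
15. A. Volfovsky, E. M. Airoldi. Sharp total variation bounds for finitely exchangeable arrays. *Statist. Probab. Lett.* 114, 2016.

## A Omitted Proofs

*Proof of Lemma 2.* Let cell $a$ have $Np_a$ elements, and let $n_a$ of the first $j$ entries of $X^*$ lie in it. The next entry lies in $a$ with conditional probability
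$$q_a=\frac{Np_a-n_a}{N-j}=p_a-\frac{n_a-jp_a}{N-j}.$$
The hypergeometric variance is $\operatorname{Var}[n_a]=jp_a(1-p_a)(N-j)/(N-1)$. Bounding relative entropy by the chi-squared divergence,
$$\mathbb E[\mathrm{KL}(q\|p)]\le\sum_a\frac{\operatorname{Var}[n_a]}{(N-j)^2p_a}=\frac{j(M-1)}{(N-j)(N-1)} .$$
By the chain rule, the relative entropy of $\operatorname{cell}(X^*)$ with respect to $\operatorname{cell}(X)$ is at most the sum of these terms over $0\le j<k$. For $k\le N/2$ this sum is at most
$$\frac{Mk(k-1)}{N(N-1)}\le\frac{Mk^2}{N^2}.$$
Pinsker's inequality completes the proof. ∎

*Proof of Lemma 5.* For $d=1$ take a perfect matching, and for $d=2$ take the complete bipartite graph.

For $1<d<2$, include each edge independently with probability $m^{d-2}$. By Chernoff's inequality, the degree condition holds with probability tending to 1. Put $C_d=\max\{e^2,2/(2-d)\}$. For $1\le t\le m$, a given choice of $t$ vertices on each side spans at least $C_dt^d$ edges with probability at most
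$$\Big(\frac e{C_d}\Big(\frac tm\Big)^{2-d}\Big)^{C_dt^d}\le e^{-C_dt}\Big(\frac tm\Big)^{2t}.$$
There are at most $(em/t)^{2t}$ such choices. The total failure probability is therefore at most $\sum_{t\ge1}e^{(2-C_d)t}<1/2$. The condition for $t>m$ follows from that for $t=m$. ∎
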